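\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\eps}{\epsilon}
\newcommand{\on}{\{-1,1\}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cv}{\mathcal{CV}}
\newcommand{\ORR}{\mathsf{OR}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Phase Transition for Learning Coverage Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learnability of coverage functions when the items in a random example are dependent. Feldman and Kothari showed that coverage functions of any size can be learned in time $\poly(n,1/\eps)$ over the uniform distribution, and asked which other natural distributions allow this.

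For Ising models of maximum degree $\Delta$ and interaction strength at most $\beta$, we show that the answer changes exactly at the tree uniqueness threshold. If $(\Delta-1)\tanh\beta<1$ and the external fields are bounded, then coverage functions are PAC and PMAC learnable in fully-polynomial time, without knowledge of the model. If $(\Delta-1)\tanh\beta>1$, then a fully-polynomial learner would learn logarithmic-depth decision trees, and hence $\log n$-juntas, from uniform examples in polynomial time.

Our algorithm works over every Markov random field of bounded order and width whose partition function has no complex zeros near the true external fields. This includes ferromagnets in a field at every temperature. For coverage functions of polynomial size, the condition on zeros can be dropped and the algorithm is proper. In contrast, closeness to the uniform distribution is not enough: over unknown distributions that are pointwise within a factor $1\pm n^{-\Omega(1)}$ of uniform, statistical query algorithms need complexity $n^{\Omega(\log n)}$.
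\end{abstract}

\section{Introduction}
A \emph{coverage function} on $n$ items associates with each item a subset of a weighted universe, and maps a set of items to the weight of the union of their subsets. We encode a set of items by $x\in\on^n$, where $x_i=-1$ means that item $i$ is present. Coverage functions are then exactly the functions $c=\sum_{S\neq\emptyset}\alpha_S\ORR_S$ with $\alpha_S\ge0$, where $\ORR_S$ indicates that some item of $S$ is present. The \emph{size} of $c$ is the number of non-zero coefficients, and it can be exponential in $n$. We write $\Cv$ for the class of coverage functions with range in $[0,1]$.

These functions are a basic model of valuations and of diminishing returns. Feldman and Kothari \cite{FK14} proved that $\Cv$ is learnable from uniform examples in time $\poly(n,1/\eps)$, regardless of size. They derived from this the first fully-polynomial algorithm for a natural class of submodular functions in the PMAC model of Balcan and Harvey \cite{BH11}. They also showed that over arbitrary distributions the problem is as hard as learning disjoint DNF formulas. Since examples are rarely uniform in applications, they asked for which other natural distributions efficient learning is possible.

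In this paper we address this question for Markov random fields (MRFs), the standard model of dependent binary data. An MRF of \emph{order} $d$ and \emph{width} $\lambda$ is a distribution $\D(x)\propto e^{H(x)}$, where $H$ is a multilinear polynomial of degree at most $d$ and, for each $i$, the monomials containing $x_i$ have total absolute coefficient at most $\lambda$. \emph{Ising models} are the case $H(x)=\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i$. The graph of such a model consists of the pairs with $J_{ij}\ne0$. For constant $d$ and $\lambda$, regression on short disjunctions learns $\Cv$ in time $n^{O(\log(1/\eps))}$. To our knowledge nothing faster was known, even for weakly dependent Ising models.

\subsection{Our Results}
\subsubsection{A threshold for Ising models}
Our main result locates the point at which fully-polynomial learning breaks down.

\begin{theorem}\label{thm:main}
Fix $\Delta\ge3$, a rational $\beta>0$ and $\lambda\ge\Delta\beta$. Consider the Ising models of maximum degree at most $\Delta$ and width $\lambda$ in which all $|J_{ij}|\le\beta$.
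\begin{enumerate}
\item If $(\Delta-1)\tanh\beta<1$, then $\Cv$ is PAC learnable over these models in time $\tilde O(n^2)\cdot\poly(1/\eps)$ from $\log n\cdot\poly(1/\eps)$ examples. The algorithm is not given the model or its graph.
\item If $(\Delta-1)\tanh\beta>1$, then any algorithm that PAC learns $\Cv$ over these models in time $\poly(n,1/\eps)$, even given the model, yields an algorithm that learns depth-$k$ decision trees on $m$ variables from uniform examples in time $\poly(m,2^k,1/\eps)$.
\end{enumerate}
\end{theorem}

Depth-$k$ trees include all $k$-juntas. Learning these in time $\poly(m,2^k)$ is a long-standing problem that is commonly conjectured to be hard \cite{BFKL93,MOS04}.

The quantity $(\Delta-1)\tanh\beta$ determines whether the Gibbs measure on the infinite $\Delta$-regular tree is unique. It is known to govern the complexity of approximate counting \cite{SST14,SS14}. Its role here has a different cause, since the models in our reduction are easy to sample from, and bounded-width models can be learned at any temperature \cite{Bre15,KM17}. Above the threshold, the two sides of a bipartite antiferromagnet behave like a Boolean variable and its negation. A monotone function of the spins can then hide a non-monotone function of these variables.

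\subsubsection{PAC and PMAC learning over zero-free distributions}
The first part of Thm.~\ref{thm:main} follows from a general criterion. Let $z_i=(1+x_i)/2$ indicate that item $i$ is absent. For $\rho\in(0,1]$, we call $\D$ \emph{$\rho$-zero-free} if the polynomial
$$P(w)=\E_\D\Big[\prod_{i\in[n]}(1+w_iz_i)\Big]$$
does not vanish at any $w\in\mathbb C^n$ with $\|w\|_\infty\le\rho$. Up to a non-zero factor, $P$ is the partition function with perturbed external fields.

\begin{theorem}\label{thm:zf}
Fix $d\ge2$, $\lambda$ and $\rho$. Over every unknown $\rho$-zero-free MRF of order $d$ and width $\lambda$, the class $\Cv$ is PAC learnable in time $\tilde O(n^d)\cdot\poly(1/\eps)$ from $\log n\cdot\poly(1/\eps)$ examples.
\end{theorem}

\begin{theorem}\label{thm:pmac}
Over the same distributions, coverage functions are PMAC learnable with factor $1+\gamma$ and error $\delta$ in time $\tilde O(n^d)\cdot\poly(1/(\gamma\delta))$ from $\log n\cdot\poly(1/(\gamma\delta))$ examples.
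\end{theorem}

By the Lee--Yang theorem these results apply to bounded-width ferromagnets on any graph and at any temperature, provided that the fields have a common sign and are bounded away from zero. The degrees of the polynomials depend on $\lambda$ and $\rho$.

The algorithm of \cite{FK14} uses Fourier coefficients for two purposes: their monotonicity guides a search, and Parseval's identity shows that the small ones can be discarded. We use averaged discrete derivatives instead, and these remain monotone under dependence. They are the coefficients of $c$ in the basis of Wick polynomials, which is not orthogonal. Our key lemma shows that, in the absence of zeros, every row of the Gram matrix of this basis up to degree $k$ has $\ell_2$-norm $2^{O(k)}$, independently of $n$. This is enough to discard the small coefficients.

When the running time may depend on the size of the target, there is no phase transition.

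\begin{theorem}\label{thm:proper}
Fix $d\ge2$ and $\lambda$. Over every unknown MRF of order $d$ and width $\lambda$, functions in $\Cv$ of size at most $s$ are properly PAC learnable in time $\tilde O(n^d)\cdot\poly(s/\eps)$.
\end{theorem}

Our PAC algorithms tolerate bounded, unbiased label noise. In Sec.~\ref{sec:privacy} we use this to release marginals privately with low average error over dependent query distributions.

\subsubsection{Nearly uniform distributions}
Our algorithms use the MRF assumption to estimate the conditional probability of each item given the others. One might hope that any distribution sufficiently close to uniform would do. For statistical query (SQ) algorithms this is false.

\begin{theorem}\label{thm:sq}
Consider an SQ algorithm that learns all functions in $\Cv$ of size at most $n$ with $\ell_1$-error $1/n$, over every unknown $\D$ satisfying $|2^n\D(x)-1|\le n^{-1/11}$ for all $x$. Then it makes $n^{\Omega(\log n)}$ queries or uses tolerance $n^{-\Omega(\log n)}$.
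\end{theorem}

This matches the $n^{O(\log(1/\eps))}$ bound given by regression.

\subsection{Related Work}
Our search procedure and our recursion for PMAC learning are adapted from \cite{FK14}. That paper also gives $n^{O(\log(1/\eps))}$-time agnostic learners for product and symmetric distributions. Non-negativity of coefficients has recently led to fully-polynomial algorithms for sums of ReLUs over Gaussian inputs \cite{DDWZ26,Zhe26}.

Kanade and Mossel \cite{KM15} proposed extending uniform-distribution learning to MRFs. Chandrasekaran and Klivans \cite{CK25} learn juntas over MRFs whose fields are randomly perturbed, whereas our models are worst-case. Blanc et al.\ \cite{BLMT23} lift uniform-distribution learners at a cost exponential in the decision tree depth of the distribution, which can be linear in $n$ for an MRF. A transition at the uniqueness threshold is known for identity testing \cite{BCSV23}.

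Zero-freeness is a standard route to approximate counting \cite{Bar16} and to spectral independence \cite{AASV21}. Wick (or Appell) polynomials of dependent variables are classical \cite{AT87}. Our reduction uses the phase gadgets introduced by Sly \cite{Sly10}. The proof of Thm.~\ref{thm:sq} is close in spirit to the work of Dachman-Soled et al.\ \cite{DFTWW15} on approximate resilience. They cancel low-degree correlations by changing labels, while we keep the labels exact and change the distribution.

\section{Preliminaries}
We write $z^S=\prod_{i\in S}z_i$, so that $\ORR_S=1-z^S$. Every $c\in\Cv$ has the form
\begin{equation}\label{eq:rep}
c=W-g,\qquad g=\sum_{S\ne\emptyset}\alpha_Sz^S,\qquad \alpha_S\ge0,\qquad W=\sum_S\alpha_S\le1 .
\end{equation}
Let $\partial_if$ be the value of $f$ at $z_i=1$ minus its value at $z_i=0$, and let $\partial_T=\prod_{i\in T}\partial_i$. Thus $\partial_Tz^S$ equals $z^{S\setminus T}$ if $T\subseteq S$ and $0$ otherwise. The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients. We write $[v^T]F$ for the coefficient of $\prod_{i\in T}v_i$ in a power series $F$, and $\|f\|_\D^2=\E_\D[f^2]$.

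\subsection{Learning Models}
A PAC learner receives independent examples $(x,c(x))$ with $x\sim\D$. With probability at least $2/3$ it outputs an efficiently computable $h$ with $\E_\D|h-c|\le\eps$. It is \emph{proper} if $h\in\Cv$. A PMAC learner must instead achieve $\pr_\D[h\le c\le(1+\gamma)h]\ge1-\delta$, with no bound on the range of $c$. A \emph{noisy example} is a pair $(x,y)$ with $|y|\le2$ and $\E[y\mid x]=c(x)$. An SQ algorithm with tolerance $\tau$ sees no examples, but can obtain $\E_\D[Q(x,c(x))]$ within $\tau$ for any $Q$ with range in $[-1,1]$.

\subsection{Markov Random Fields}
Let $p_i(x)$ be the conditional probability under $\D$ of the value $x_i$, given all other coordinates of $x$. We call $\D$ \emph{$b$-bounded} if $p_i(x)\ge b$ for all $i$ and $x$. This property is preserved by conditioning on coordinates and by taking marginals. An MRF of width $\lambda$ is $b$-bounded for $b=1/(1+e^{2\lambda})$. Fixing coordinates does not increase its order or width.

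Functions $\tilde p_1,\dots,\tilde p_n$ are \emph{$\zeta$-accurate conditionals} if $\E_\D|\tilde p_i-p_i|\le\zeta$ for all $i$. We always clip them to $[b,1-b]$. In an MRF the probability that $x_i=1$ given the rest is a sigmoid of a polynomial of degree at most $d-1$ and weight at most $2\lambda$. The Sparsitron algorithm learns such functions, which gives the following.

\begin{theorem}[\cite{KM17}]\label{thm:km}
Fix $d\ge2$ and $\lambda$. From $M=\log(n/\eta)\cdot\poly(1/\zeta)$ samples of an MRF of order $d$ and width $\lambda$, one can compute $\zeta$-accurate conditionals with probability $1-\eta$ in time $\tilde O(n^d)\cdot\poly(M)$. Each can be evaluated with $O(n^{d-1})$ operations.
\end{theorem}

We use the following sources of zero-freeness. The first is the theorem of Lee and Yang \cite{LY52}. The second is a variant of known results \cite{LSS19,PR20}. We derive both in this form in App.~\ref{app}.

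\begin{lemma}\label{lem:examples}
Let $\kappa\in(0,1]$. An Ising model is $\rho$-zero-free in each of the following cases.
\begin{enumerate}
\item All $J_{ij}\ge0$, either all $h_i\ge\kappa$ or all $h_i\le-\kappa$, and $\rho=\kappa/2$.
\item $\sum_{l\ne j}\tanh|J_{il}|\le1-\kappa$ for every vertex $i$ and every neighbor $j$ of $i$, and $\rho=\kappa^{3/2}/4$.
\end{enumerate}
\end{lemma}

Part 1 of Thm.~\ref{thm:main} follows from Thm.~\ref{thm:zf} and the second case, with $\kappa=1-(\Delta-1)\tanh\beta$.

\section{Learning Coverage Functions over Markov Random Fields}
Throughout this section $\D$ is $b$-bounded, and $b$ and $\rho$ are constants.

\subsection{Structural Results}
For $c\in\Cv$ written as in (\ref{eq:rep}), define
$$\nu(T)=\E_\D[\partial_Tg]=\sum_{S\supseteq T}\alpha_S\E_\D[z^{S\setminus T}],\qquad \mu(T)=b^{|T|}\nu(T).$$
We call $\mu(T)$ the \emph{score} of $T$. For the uniform distribution, $b=1/2$ and $T\neq\emptyset$, the score is $|\hat c(T)|$. Two properties of Fourier coefficients proved in \cite{FK14} carry over to scores.

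\begin{lemma}\label{lem:score}
The scores are non-negative, $\sum_T\mu(T)\le1$, and $\mu(T)\ge\mu(V)$ whenever $T\subseteq V$.
\end{lemma}
\begin{proof}
For $i\notin A$, boundedness gives $b\E[z^A]\le\E[z^{A\cup\{i\}}]\le(1-b)\E[z^A]$. The upper bound implies
$$\sum_T\mu(T)\le\sum_S\alpha_S\sum_{T\subseteq S}b^{|T|}(1-b)^{|S\setminus T|}=W\le1.$$
The lower bound implies, for $i\notin T$, that $\nu(T)\ge\sum_{S\supseteq T\cup\{i\}}\alpha_S\E[z^{S\setminus T}]\ge b\,\nu(T\cup\{i\})$.
\end{proof}

The \emph{Wick polynomials} of $\D$ are
$$\psi_T(z)=[v^T]\ \frac{\prod_i(1+v_iz_i)}{P(v)}.$$
Each $\psi_T$ is a linear combination of the monomials $z^A$ with $A\subseteq T$. Multiplying the series by $P(v)$ and comparing coefficients of $v^S$ gives
\begin{equation}\label{eq:wick}
z^S=\sum_{T\subseteq S}\E[z^{S\setminus T}]\,\psi_T .
\end{equation}
Hence $g=\sum_T\nu(T)\psi_T$. The next lemma is our substitute for orthogonality.

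\begin{lemma}\label{lem:gram}
Let $\D$ be $\rho$-zero-free and let $\Gamma=216/\rho^2$. If $|T|\le k$, then $\psi_T$ has weight at most $\Gamma^k$ as a polynomial in $z$, and
$$\sum_{|V|\le k}\E[\psi_T\psi_V]^2\le\Gamma^{2k}.$$
\end{lemma}
\begin{proof}
Let $\|w\|_\infty\le\rho/2$. As a function of the single coordinate $w_i$, we have $P(w)=A+Bw_i$. This has no root with $|w_i|\le\rho$, so $|B|\rho<|A|$. Therefore $|A|/2\le|P(w)|\le3|A|/2$. It follows that, within this polydisc, changing one coordinate changes $|P|$ by a factor of at most $3$. Since $P(0)=1$, it also follows that $|P(w)|\ge2^{-j}$ when $w$ has at most $j$ non-zero coordinates.

Put $r=\rho/6$, so that $\Gamma=6/r^2$. Cauchy's estimate gives $|[v^V](1/P)|\le(2/r)^{|V|}$ for every $V$. The coefficient of $z^{T\setminus V}$ in $\psi_T$ is $[v^V](1/P)$, so $\psi_T$ has weight at most $(1+2/r)^{|T|}\le\Gamma^k$.

Since $z_i^2=z_i$, we have $(1+v_iz_i)(1+w_iz_i)=1+(v_i+w_i+v_iw_i)z_i$. Therefore
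$$\E[\psi_T\psi_V]=[v^Tw^V]\,\Phi(v,w),\qquad \Phi(v,w)=\frac{P(v+w+vw)}{P(v)P(w)},$$
where $vw$ is the coordinatewise product. Setting $v_i=0$ for $i\notin T$ does not affect this coefficient. Let $v$ be of this form, with $\|v\|_\infty,\|w\|_\infty\le r$. Then $v+w+vw$ and $w$ lie in the polydisc of radius $\rho/2$ and differ only on $T$. So $\Phi$ is analytic there, and $|\Phi|\le3^{|T|}2^{|T|}$. Parseval's identity on the torus of radius $r$ now gives
$$\sum_V\E[\psi_T\psi_V]^2\,r^{2|T|+2|V|}\le36^{|T|}.$$
Restricting the sum to $|V|\le k$ proves the claim.
\end{proof}

We can now show that the sets of large score suffice to approximate $c$. For $\eps\in(0,1)$, let
\begin{equation}\label{eq:param}
k=\Big\lceil\frac2b\ln\frac4\eps\Big\rceil,\qquad \tau=\Big(\frac\eps4\Big)^4\Big(\frac{b^2}\Gamma\Big)^{2k},\qquad B=1+\Big(\frac\Gamma b\Big)^k .
\end{equation}
Both $1/\tau$ and $B$ are $\poly(1/\eps)$.

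\begin{theorem}\label{thm:struct}
Let $\D$ be $b$-bounded and $\rho$-zero-free, let $c\in\Cv$, and let $\bT=\{\emptyset\}\cup\{T:|T|\le k,\ \mu(T)\ge\tau\}$. There is a linear combination $h^*$ of $\{z^T:T\in\bT\}$ with weight at most $B$ and $\|c-h^*\|_\D\le\eps/2$.
\end{theorem}
\begin{proof}
Write $g=g'+g''$, where $g'$ contains the terms with $|S|\le k$. Since $0\le g''\le1$, we have $\|g''\|_\D^2\le\E[g'']\le(1-b)^k\le\eps^2/16$.

By (\ref{eq:wick}), $g'=\sum_{|T|\le k}\nu'(T)\psi_T$ with $0\le\nu'(T)\le\nu(T)\le b^{-k}\mu(T)$. Set $h^*=W-\sum_{T\in\bT}\nu'(T)\psi_T$. By Lem.~\ref{lem:score}, $\bT$ is closed under taking subsets, so $h^*$ uses only the permitted monomials. Lemmas \ref{lem:score} and \ref{lem:gram} bound its weight by $B$.

Let $e$ be the restriction of $\nu'$ to the sets outside $\bT$. By Lem.~\ref{lem:score}, $\|e\|_1\le b^{-k}$ and $\|e\|_2\le b^{-k}\sqrt\tau$. Applying Cauchy--Schwarz to each row of the Gram matrix gives
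$$\Big\|\sum_Te(T)\psi_T\Big\|_\D^2=\sum_Te(T)\sum_V\E[\psi_T\psi_V]\,e(V)\le\Gamma^k\|e\|_1\|e\|_2\le\frac{\eps^2}{16}.$$
Since $h^*-c=g''+\sum_Te(T)\psi_T$, the theorem follows.
\end{proof}

In particular, $c$ is close to a function of at most $1/\tau=\poly(1/\eps)$ variables.

\subsection{PAC Learning}
We first express scores as correlations with the label. Let $x^{\oplus A}$ be $x$ with the coordinates in $A$ flipped, and let
$$\omega_T(x)=\frac{\prod_{i\in T}x_i}{\D(x_T\mid x_{[n]\setminus T})}=\Big(\prod_{i\in T}x_i\Big)\sum_{A\subseteq T}\frac{\D(x^{\oplus A})}{\D(x)}.$$
Conditioning on $x_{[n]\setminus T}$ shows that $\E[f\omega_T]=\E[\partial_Tf]$ for every $f$. Hence $\mu(T)=-b^{|T|}\E[c\,\omega_T]$ for $T\ne\emptyset$.

Flipping coordinates one at a time writes $\D(x^{\oplus A})/\D(x)$ as a product of $|A|$ factors $1/p_i(x^{\oplus A'})-1$, with $A'\subset A$. Let $\tilde\omega_T$ be the result of replacing the $p_i$ by $\zeta$-accurate conditionals.

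\begin{lemma}\label{lem:weights}
If $|T|\le k$, then $b^{|T|}|\tilde\omega_T|\le1$ and $\E|\tilde\omega_T-\omega_T|\le k2^kb^{-2k-2}\zeta$.
\end{lemma}
\begin{proof}
Every true or estimated factor lies in $[0,1/b-1]$. Summing over $A$ gives the first claim. The map $p\mapsto1/p$ is $b^{-2}$-Lipschitz on $[b,1]$, and $\D(x)\le b^{-k}\D(x^{\oplus A'})$. So the expected error in one factor is at most $b^{-k-2}\zeta$. The remaining factors of the same product contribute at most $b^{-k}$. There are at most $2^k$ products, each with at most $k$ factors.
\end{proof}

\begin{algorithm}
\caption{Learning coverage functions, with parameters $k,\tau,B$}\label{alg}
\begin{algorithmic}[1]
\STATE Obtain $\zeta$-accurate conditionals for $\zeta=\tau b^{2k+2}/(8k2^k)$.
\STATE Draw fresh examples $(x,y)$. Let $\tilde\mu(T)$ denote the empirical mean of $-y\,b^{|T|}\tilde\omega_T(x)$.
\STATE $\bS\leftarrow\{\emptyset\}$.
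\FOR{$j=1$ to $k$}
\STATE For each $T\in\bS$ of size $j-1$ and each $i\notin T$, add $T\cup\{i\}$ to $\bS$ if $\tilde\mu(T\cup\{i\})\ge3\tau/4$.
\ENDFOR
\STATE On fresh examples, minimize the squared loss over linear combinations of $\{z^T:T\in\bS\}$ of weight at most $B$. Return the result.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
With $O(\log(n/(\tau\eta))/\tau^2)$ noisy examples in step 2, the following holds with probability $1-\eta$. The family $\bS$ has at most $1+2/\tau$ members, and it contains every $T$ with $|T|\le k$ and $\mu(T)\ge\tau$.
\end{lemma}
\begin{proof}
Call $T\cup\{i\}$ a candidate if $|T|<k$ and either $T=\emptyset$ or $\mu(T)\ge\tau/2$. The candidates do not depend on the sample, and by Lem.~\ref{lem:score} there are at most $n(1+2/\tau)$ of them. By Lem.~\ref{lem:weights}, each estimate has bias at most $\tau/8$ and is an average of terms bounded by $2$. By Hoeffding's inequality, with probability $1-\eta$ all candidates are estimated within $\tau/4$.

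In that event, induction on $j$ shows that only candidates are examined and that every added set has score at least $\tau/2$. This bounds $|\bS|$. If $\mu(T)\ge\tau$, then every subset of $T$ has score at least $\tau$, so these subsets are added in order of size.
\end{proof}

We prove Thm.~\ref{thm:zf} in a more general form, which is needed for PMAC learning.

\begin{theorem}[Thm.~\ref{thm:zf} generalized]\label{thm:pac}
Let $\D$ be an MRF of constant order $d$ and constant width. Suppose that $1/L\le\D(x)/\D_0(x)\le L$ for all $x$, where $\D_0$ is $\rho$-zero-free and both distributions are $b$-bounded. From $\log(n/\eta)\cdot\poly(L/\eps)$ noisy examples of $c\in\Cv$, one can find $h$ with $\|h-c\|_\D\le\eps$, with probability $1-\eta$, in time $\tilde O(n^d)\cdot\poly(L/\eps,\log(1/\eta))$.
\end{theorem}
\begin{proof}
Apply Thm.~\ref{thm:struct} to $\D_0$ with accuracy $\eps/\sqrt L$ to obtain $k,\tau,B,\bT$ and $h^*$. Then $\|c-h^*\|_\D\le\eps/2$. Scores are expectations of non-negative functions, so every non-empty $T\in\bT$ has score at least $\tau/L$ under $\D$. Run Algorithm~\ref{alg} with parameters $k,\tau/L,B$, using Thm.~\ref{thm:km} in step 1. By Lem.~\ref{lem:search}, $h^*$ is feasible in the last step.

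The expected squared loss of $h$ is $\|h-c\|_\D^2$ plus a constant. It is a convex quadratic function of the coefficients of $h$, determined by $O(|\bS|^2)$ expectations of bounded variables. Estimating each of them within $\eps^2/(100B^2)$ makes the empirical loss uniformly accurate within $\eps^2/4$. Minimizing it within $\eps^2/4$ gives $\|h-c\|_\D^2\le\|h^*-c\|_\D^2+3\eps^2/4\le\eps^2$.

Finally, the algorithm estimates $n\cdot\poly(L/\eps)$ scores. Each takes at most $k2^k$ evaluations of conditionals per example, which gives the stated running time.
\end{proof}

The proof uses the MRF structure only to obtain conditionals. It therefore applies to any bounded zero-free distribution whose conditionals can be computed. One example is a determinantal point process with a known symmetric kernel $K$, in which a set $S$ has probability proportional to $\det K_S$, provided that the eigenvalues of $K$ lie between two positive constants. Its conditional odds are Schur complements of principal submatrices of $K$, and $P(w)=\det(I+K+\mathrm{diag}(w))/\det(I+K)$ has no zeros with $\|w\|_\infty\le1$.

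\subsection{PMAC Learning}
As in \cite{FK14}, we split the cube into subcubes on which $c$ is rarely much smaller than its maximum. The following lemma replaces their use of concentration for submodular functions.

\begin{lemma}\label{lem:large}
Let $c$ be a coverage function with maximum $W>0$, let $\delta'\in(0,1)$ and let $\theta=b\delta'/4$. Then $\pr[c\ge bW/2]\ge b/2$, and some item $i$ satisfies $\pr[x_i=-1\text{ and }c<\theta W]\le\delta'$.
\end{lemma}
\begin{proof}
Let $u_i$ be the sum of $\alpha_S$ over the sets $S$ with least element $i$. Then $\sum_iu_i=W$ and $c\ge\sum_iu_i(1-z_i)$. So $\E[c]\ge bW$, which gives the first claim.

If some $u_i\ge\theta W$, then this $i$ proves the second claim. Otherwise, note that $(1-z_i)_i$ stochastically dominates independent Bernoulli variables of mean $b$, as can be seen by revealing coordinates in order. For these variables the weighted sum has mean $bW$ and variance at most $b\theta W^2$. Chebyshev's inequality gives $\pr[c<bW/2]\le4\theta/b=\delta'$, so any $i$ works.
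\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:pmac}]
Let $\ell=\lceil\ln(2/\delta)/b\rceil$, $\delta'=\delta/(6\ell)$ and $\theta=b\delta'/4$. We run $\ell$ rounds and maintain a set $I$ of items, initially empty. Let $\D'$ be the distribution of the other coordinates given that all items of $I$ are absent. Let $c'$ be the corresponding restriction of $c$. It is a coverage function, and we denote its maximum by $W'$.

The conditioning event has probability at least $b^\ell=\poly(\delta)$, so we can sample from $\D'$ by rejection. Moreover, $\D'$ is an MRF of the same order and width, and it is within a factor $L=b^{-\ell}$ of the marginal of $\D$ on $[n]\setminus I$. This marginal is $\rho$-zero-free, as is seen by setting $w_i=0$ for $i\in I$. Thus Thm.~\ref{thm:pac} applies to $\D'$. A round has three steps, each run with failure probability at most $1/(10\ell)$.
\begin{enumerate}
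\item Let $M$ be the largest of $O(\log(10\ell)/b)$ labels. By Lem.~\ref{lem:large}, $bW'/2\le M\le W'$. If $M=0$, predict $0$ on the remaining subcube and stop.
\item By sampling, find $i\notin I$ with $\pr_{\D'}[x_i=-1\text{ and }c'<\theta M]\le2\delta'$. Lem.~\ref{lem:large} provides an item for which this probability is at most $\delta'$.
\item Apply Thm.~\ref{thm:pac} to $bc'/(2M)\in\Cv$ and rescale, obtaining $h'$ with $\E_{\D'}|h'-c'|\le\delta'\gamma\theta M/2$. On the part of the remaining subcube where $x_i=-1$, predict $h=\max\{\theta M,\,h'-\gamma\theta M/2\}$. Add $i$ to $I$.
\end{enumerate}
If $c'\ge\theta M$ and $|h'-c'|\le\gamma\theta M/2$, then $h\le c'\le h+\gamma\theta M\le(1+\gamma)h$. By Markov's inequality, each round therefore contributes error at most $3\delta'$. The subcube left after $\ell$ rounds has probability at most $(1-b)^\ell\le\delta/2$, and we predict $0$ there. The total error is at most $\delta$. The time and sample bounds follow from Thm.~\ref{thm:pac}.
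\end{proof}

\subsection{Proper PAC Learning}
\begin{proof}[Proof of Thm.~\ref{thm:proper}]
Take $k$ as in (\ref{eq:param}) and $\tau=b^k\eps/(4s)$. Lem.~\ref{lem:search} does not use zero-freeness. Since $\mu(S)\ge b^{|S|}\alpha_S$, the family $\bS$ contains every $S$ with $|S|\le k$ and $\alpha_S\ge\eps/(4s)$. Deleting the other terms with $|S|\le k$ changes $c$ by at most $\eps/4$ pointwise. Replacing each longer disjunction by $\ORR_{[n]}$ changes it by at most $(1-b)^{k/2}\le\eps/4$ in $\|\cdot\|_\D$.

So $c$ is within $\eps/2$ of a function in $\Cv$ that uses only $\ORR_{[n]}$ and the $\ORR_S$ with $\emptyset\ne S\in\bS$. In the last step of Algorithm~\ref{alg} we minimize over this convex set instead. The analysis of Thm.~\ref{thm:pac} applies unchanged.
\end{proof}

\section{Privately Releasing Marginals}\label{sec:privacy}
Let $X$ be a data set of records with $n$ binary attributes. A point $x$ specifies the monotone conjunction of the attributes $i$ with $x_i=-1$. The fraction $c_X(x)$ of records that violate this conjunction is a function in $\Cv$ \cite{GHRU11,FK14}.

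\begin{corollary}
Let $\D$ be as in Thm.~\ref{thm:zf}, with samples publicly available. There is a polynomial-time $\varepsilon$-differentially private algorithm that, if $|X|\ge\log n\cdot\poly(1/\alpha)/\varepsilon$, with probability $2/3$ answers monotone conjunction queries with average error $\alpha$ over $\D$.
\end{corollary}
\begin{proof}
For each of the $M=\log n\cdot\poly(1/\alpha)$ points $x$ needed by Thm.~\ref{thm:pac}, draw a bit $y$ with mean $1/4+c_X(x)/2$, and use $2y-1/2$ as a noisy label. Adding or removing a record changes the probability of either value of $y$ by a factor $1+O(1/|X|)$. The $M$ bits together are therefore $O(M/|X|)$-differentially private, and the hypothesis depends on $X$ only through them.
\end{proof}

\section{Hardness of Learning}
\subsection{Reduction from Learning Decision Trees}
We now prove part 2 of Thm.~\ref{thm:main}. By the \emph{antiferromagnet} on a graph we mean the Ising model with $J_{ij}=-\beta$ on its edges and no fields. We use the following special case of the construction of nearly-independent phase-correlated spins by Cai et al., which builds on \cite{Sly10}.

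\begin{theorem}[\cite{CGG16}]\label{thm:gadget}
Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. There are constants $0<q^-<q^+<1$ and a randomized algorithm that, given $N$, outputs in time $\poly(N)$ a bipartite graph of maximum degree at most $\Delta$ with two disjoint sets of $N$ terminals. With probability at least $3/4$, the configurations of the antiferromagnet on this graph split into two phases with the following property. Conditioned on a phase, the law of the terminals is pointwise within a factor $2$ of a product distribution. Its marginals on the two sets are $(q^+,q^-)$ in one phase and $(q^-,q^+)$ in the other.
\end{theorem}

We call this graph a \emph{gadget}. Let $a$ and $a'$ be the averages of the $z_i$ over its two terminal sets, and let $\eta=N^{-1/3}$. Call a configuration \emph{typical} if $(a,a')$ is coordinatewise within $\eta$ of $(q^+,q^-)$ or of $(q^-,q^+)$. By Hoeffding's inequality, this fails with probability at most $8e^{-2N^{1/3}}$. The model is invariant under $x\mapsto-x$, which maps $(a,a')$ to $(1-a,1-a')$. Letting $N\to\infty$ shows that $q^++q^-=1$.

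Flipping one side of the graph gives a ferromagnet with no fields. So we can sample a gadget configuration in polynomial time, within any inverse polynomial total variation distance \cite{JS93,RW99}. We make this distance small enough to ignore. We \emph{encode} a bit $u$ by drawing a configuration and, unless $a=a'$, negating it if necessary so that $a>a'$ exactly when $u=1$. By symmetry, the encoding of a uniform bit is distributed as the antiferromagnet.

One preliminary sample gives, with high probability, a multiple $q$ of $1/N$ with $|q-q^+|\le\eta$. A typical encoding of $u$ then satisfies
\begin{equation}\label{eq:typ}
|a+a'-1|\le2\eta,\qquad |a-q|\le2\eta\ \text{ if }u=1,\qquad |a-(1-q)|\le2\eta\ \text{ if }u=0 .
\end{equation}
Thus $a'$ is an approximate negation of $a$. Errors of order $\eta$ would be visible to a polynomial-time learner, so we cancel them to order $t$. The next lemma does this using only non-negative coefficients, at the cost of an additive term that does not depend on the tree.

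\begin{lemma}\label{lem:hide}
For every integer $t\ge1$ there is an integer $C$, depending only on $t$ and $q^+$, with the following property. Let $F:\{0,1\}^m\to\{0,1\}$ be a decision tree of depth $k\ge1$, let $N\ge C^k$, and set
$$K=C^k\Big(1+\sum_{j\le m}(a_j+a'_j)\Big)^t .$$
There is a polynomial $G$ in $a_1,a'_1,\dots,a_m,a'_m$, with non-negative coefficients and weight at most $3C^k(1+2m)^t$, such that
$$|G-K-F(u)|\le C^k\eta^t$$
whenever every triple $(a_j,a'_j,u_j)$ satisfies (\ref{eq:typ}).
\end{lemma}
\begin{proof}
The polynomial $R(y)=\sum_{i=t}^{2t-1}\binom{2t-1}{i}y^i(1-y)^{2t-1-i}$ is divisible by $y^t$, and $1-R(y)=R(1-y)$. Let $Q(a)=R\big((a-1+q)/(2q-1)\big)$. For large $N$ the quantity $2q-1$ is bounded below. So there is a constant $C_1$ such that $Q$ and $1-Q$ have weight at most $C_1$, and (\ref{eq:typ}) implies $|Q(a)-u|\le C_1\eta^t$.

Write $F$ as a sum of at most $2^k$ products of at most $k$ literals $u_j$ or $1-u_j$, and substitute $Q(a_j)$ for $u_j$. The resulting polynomial $p(a)$ has degree at most $2tk$ and weight at most $(2C_1)^k$. For large $C$ we have $kC_1\eta^t\le1$, and so
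$$|p(a)-F(u)|\le2^k\cdot2kC_1\eta^t .$$

Let $\bar p$ be $p$ with its coefficients replaced by their absolute values, and put $\sigma_j=a_j+a'_j$. Let $\bar p_t$ be the Taylor polynomial of $\bar p$ of degree $t-1$ at $(1,\dots,1)$. Each monomial of $\bar p(\sigma)$ is a product of at most $2tk$ factors $1+(\sigma_j-1)$. Expanding these products shows that $\bar p_t$ has weight at most $3^{2tk}(2C_1)^k$ as a polynomial in $\sigma$, and that under (\ref{eq:typ}),
$$|\bar p(\sigma)-\bar p_t(\sigma)|\le(2C_1)^k2^{2tk}(2\eta)^t .$$
Define
$$G=\big[p(a)+\bar p(\sigma)\big]+\big[K-\bar p_t(\sigma)\big].$$
The first bracket has non-negative coefficients in $(a,a')$. Every monomial in $\sigma$ of degree less than $t$ has coefficient at least $C^k$ in $K$. So the second bracket also has non-negative coefficients once $C\ge2C_13^{2t}$. The two error bounds give the claimed approximation for large $C$. The weight of $G$ is its value at $a_j=a'_j=1$, which is at most $C^k+C^k(1+2m)^t+C^k2^t$.
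\end{proof}

The learner expects exact labels. We hide the remaining error by adding a random coverage function on a few extra variables.

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 2]
Suppose that the learner runs in time $(n/\eps)^{c_1}$ and that gadgets have at most $N^{c_0}$ vertices, where $c_0$ and $c_1$ are integers. Let $F$ be the unknown tree and $\eps_0$ the desired error. Put $c_2=c_1(c_0+3)$ and $t=21c_2+6$, and let $C$ be given by Lem.~\ref{lem:hide}. Set
$$Z=4C^k(1+2m)^t,\qquad \eps=\frac{\eps_0}{100Z},\qquad N=\lceil1/\eps\rceil,\qquad M=N^{c_2},\qquad \ell=\lceil6\log_2M\rceil .$$
Since $t$ is a constant, $N$ and $M$ are $\poly(m,2^k,1/\eps_0)$. By decreasing $\eps_0$ we may assume that $N$ is large. Let $\D$ be the antiferromagnet on $m$ disjoint copies of a gadget together with $\ell$ isolated vertices. It has $n\le N^{c_0+2}$ variables, so the learner uses at most $M$ examples at accuracy $\eps$. We condition on the gadget and the estimate $q$ being good.

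\medskip\noindent\textbf{The target.}
For each set $T$ of isolated vertices, draw $\xi_T$ independently and uniformly from $[0,2^{-\ell-2}]$. Let $R_\xi=\sum_T\xi_Tz^T$, which takes values in $[0,1/4]$. Let $a_j,a'_j$ be the terminal averages of the $j$-th gadget. Then $G+R_\xi$ is a non-negative combination of monomials $z^S$, of some total weight $Z_\xi\le Z$. Therefore
$$c_\xi=1-\frac{G+R_\xi+(Z-Z_\xi)z^{[n]}}{Z}$$
is a convex combination of functions $1-z^S$, and it belongs to $\Cv$. The monomial $z^{[n]}$ vanishes whenever the gadgets are typical.

\medskip\noindent\textbf{Simulating examples.}
The reduction draws $\xi$. Given a uniform example $(u,F(u))$, it encodes each $u_j$ in the $j$-th gadget and gives the isolated vertices uniform values. The resulting point has distribution $\D$. The reduction labels it with
$$1-\frac{F(u)+K+R_\xi}{Z},$$
which it can compute.

We claim that $M$ simulated examples are within total variation distance $o(1)$ of $M$ true examples of $c_\xi$ with $\xi$ random. Let $T_i$ be the set of isolated vertices with $z=1$ in example $i$. With probability $1-o(1)$, all gadgets in all examples are typical and no $T_i$ is contained in another, because $M^2(3/4)^\ell=o(1)$. Fix such points. Let $e_i$ be the value of $G-K-F(u)$ on example $i$, so that $|e_i|\le C^k\eta^t\le N^{1-t/3}$.

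The monomial $z^{T_i}$ is $1$ on example $i$ and $0$ on all other examples. Hence the simulated labels are exactly the values of $1-(G+R_{\xi'})/Z$, where $\xi'$ is obtained from $\xi$ by subtracting $e_i$ from $\xi_{T_i}$ for each $i$. The total variation distance between the laws of $\xi'$ and $\xi$ is at most
$$M\cdot2^{\ell+2}\cdot N^{1-t/3}\le8M^7N^{1-t/3}=8/N .$$
This proves the claim. All the $e_i$ have a known common denominator of polynomial bit length. So the same argument works when the $\xi_T$ are drawn from a sufficiently fine rational grid.

\medskip\noindent\textbf{Decoding.}
Suppose that $\E_\D|h-c_\xi|\le\eps$ for some $\xi$ in the sampling range. Given $u$, encode it as above and predict $1$ if $Z(1-h)-K>5/8$. On typical points, $Z(1-c_\xi)-K-F(u)$ lies in $[-1/8,3/8]$. So a wrong prediction requires an atypical point or $|h-c_\xi|\ge1/(4Z)$. This has probability at most $4Z\eps+8me^{-2N^{1/3}}\le\eps_0/10$. Fixing the randomness of the encoding at random gives a deterministic hypothesis with error at most $\eps_0$, with probability at least $9/10$.

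The reduction thus succeeds with constant probability. Repeating it with a smaller error parameter and testing the hypotheses raises this probability to $2/3$.
\end{proof}

\subsection{A Lower Bound for Nearly Uniform Distributions}
The target here is an average of disjoint disjunctions. We reweight each of its level sets slightly, so that the point is $\Omega(\log n)$-wise uniform given the label.

Let $k$ be large, $N=2^k$, $m=kN$ and $t=\lfloor k/100\rfloor$. Split $m$ variables into $N$ blocks of size $k$. Let $Y(x)$ count the blocks in which all variables equal $1$. Then $1-Y/N$ belongs to $\Cv$ and has size $N$. Let $\U$ be uniform on $\on^m$, and let $\U_v$ be $\U$ conditioned on $Y=v$. We write $\chi_A=\prod_{i\in A}x_i$.

\begin{lemma}\label{lem:reweight}
For each $v\le k^2$ there is a function $\phi_v$ with $|\phi_v|\le2^{-k/5}$ such that $(1+\phi_v)\,\U_v$ is a $t$-wise uniform probability distribution.
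\end{lemma}
\begin{proof}
Under $\U_v$, the all-ones blocks form a uniformly random $v$-subset. Given this subset, the blocks are independent, and a non-trivial character of any other block has mean $-1/(N-1)$. Any $i$ given blocks are all in the subset with probability at most $(v/N)^i$. So if $A$ meets $j$ blocks, then $|\E_{\U_v}\chi_A|\le((v+2)/N)^j$. Therefore
$$\sum_{1\le|A|\le4t}(\E_{\U_v}\chi_A)^2\le4^{4t}\sum_{A\ne\emptyset}4^{-|A|}(\E_{\U_v}\chi_A)^2\le4^{4t}\Big[\Big(1+\frac{(5/4)^k(v+2)^2}{N^2}\Big)^N-1\Big]\le2^{-k/2}.$$
Every polynomial $p$ of degree at most $4t$ thus satisfies
\begin{equation}\label{eq:close}
|\E_{\U_v}p-\E_\U p|\le2^{-k/4}\|p\|_\U .
\end{equation}

Now let $p$ have degree at most $t$ and $\|p\|_\U=1$. Hypercontractivity gives $\|p^2\|_\U\le3^t$ and $\|p^4\|_\U\le49^t$. By (\ref{eq:close}), $\E_{\U_v}p^2\ge1/2$ and $\E_{\U_v}p^4\le2\cdot9^t$. H\"older's inequality then gives $\E_{\U_v}|p|\ge3^{-t}/4$.

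Consequently, on polynomials of degree at most $t$, the functional $p\mapsto\E_\U p-\E_{\U_v}p$ has norm at most $4\cdot3^t2^{-k/4}\le2^{-k/5}$ with respect to $L^1(\U_v)$. By the Hahn--Banach theorem, it equals $\E_{\U_v}[\phi_vp]$ for some $\phi_v$ with $|\phi_v|\le2^{-k/5}$. Thus $\E_{\U_v}[(1+\phi_v)p]=\E_\U p$ for all such $p$, including $p=1$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sq}]
Take the largest $k$ with $m^2\le n$. Then $k=\Theta(\log n)$, and $2^{-k/5}\le n^{-1/11}$ for large $n$. Set $\phi_v=0$ for $v>k^2$. Under the distribution $(1+\phi_{Y(x)}(x))\,\U(x)$, the variable $Y$ keeps its binomial law, which we denote by $(\pi_v)_v$. Place these $m$ variables in $[n]$ by a uniformly random injection $\iota$, and make the other variables independent and uniform. This defines a distribution $\D_\iota$ and a target $c_\iota=1-Y/N$ as in the theorem.

Let the \emph{reference} law of $(x,Y)$ have $x$ uniform and $Y\sim\pi$ independent of $x$. Fix a query $Q$, and write $Q_v(x)=Q(x,1-v/N)$. For $v\le k^2$, the density of $\D_\iota$ given $Y=v$, relative to uniform, has $\ell_2$-norm at most $2/\sqrt{\pi_v}$. By Lem.~\ref{lem:reweight}, its non-constant Fourier coefficients lie on sets $A\subseteq\iota([m])$ with $|A|>t$. By Cauchy--Schwarz, the true and reference values of $Q$ differ by at most
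$$2\sum_{v>k^2}\pi_v+2\sum_{v\le k^2}\sqrt{\pi_v}\,\Big(\sum_{A\subseteq\iota([m]),\,|A|>t}\widehat{Q_v}(A)^2\Big)^{1/2}.$$
We have $\sum_{v>k^2}\pi_v\le1/(k^2+1)!$ and $\pr_\iota[A\subseteq\iota([m])]\le(m/n)^{|A|}\le n^{-|A|/2}$. So the expectation of the difference over $\iota$ is at most
$$\kappa=2^{1-k^2}+2(k^2+1)n^{-t/4}=n^{-\Omega(\log n)}.$$

Consider an algorithm that makes at most $\kappa^{-1/3}$ queries of tolerance at least $\kappa^{1/3}$. Fix its coins and answer every query with its reference value. The queries and the hypothesis $h$ are then independent of $\iota$. By Markov's inequality, all the answers are valid for a $1-o(1)$ fraction of injections.

Finally, apply the same bound to $Q(x,y)=\min\{1,N|h(x)-y|\}$. Its reference value is at least $\min\{\pi_0,\pi_1\}\ge1/4$, because $Q_0+Q_1\ge1$ pointwise. So for a $1-o(1)$ fraction of injections, $\E_{\D_\iota}|h-c_\iota|\ge1/(8N)>1/n$, and the algorithm fails.
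\end{proof}

\section{Conclusions}
Fully-polynomial learning of coverage functions does not require independence. It suffices that the conditional probabilities are bounded and learnable, and that the partition function has no nearby zeros. For Ising models with arbitrary signs this reaches the uniqueness threshold, and going further would require learning juntas.

Several cases remain open. (1) Our results do not cover the critical point, or ferromagnets at low temperature with no field. (2) Bounded width makes every item present with constant probability, so we do not treat distributions on small sets. (3) It would be interesting to extend the threshold to models with hard constraints, such as random independent sets.

\begin{thebibliography}{99}\small
\bibitem{AASV21} Y. Alimohammadi, N. Anari, K. Shiragur, T.-D. Vuong. Fractionally log-concave and sector-stable polynomials. STOC 2021.
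\bibitem{AT87} F. Avram, M. Taqqu. Noncentral limit theorems and Appell polynomials. Ann. Probab., 1987.
\bibitem{BH11} M.-F. Balcan, N. Harvey. Learning submodular functions. STOC 2011.
\bibitem{Bar16} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{BLMT23} G. Blanc, J. Lange, A. Malik, L.-Y. Tan. Lifting uniform learners via distributional decomposition. STOC 2023.
\bibitem{BCSV23} A. Blanca, Z. Chen, D. \v{S}tefankovi\v{c}, E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. COLT 2023.
\bibitem{BFKL93} A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.
\bibitem{Bre15} G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC 2015.
\bibitem{CGG16} J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. \v{S}tefankovi\v{c}, E. Vigoda. \#BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. JCSS, 2016.
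\bibitem{CK25} G. Chandrasekaran, A. Klivans. Learning juntas under Markov random fields. 2025.
\bibitem{DFTWW15} D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA 2015.
\bibitem{DDWZ26} I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
\bibitem{FK14} V. Feldman, P. Kothari. Learning coverage functions and private release of marginals. COLT 2014. arXiv:1304.2079.
\bibitem{GHRU11} A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC 2011.
\bibitem{JS93} M. Jerrum, A. Sinclair. Polynomial-time approximation algorithms for the Ising model. SIAM J. Comput., 1993.
\bibitem{KM15} V. Kanade, E. Mossel. MCMC learning. COLT 2015.
\bibitem{KM17} A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS 2017.
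\bibitem{LY52} T. D. Lee, C. N. Yang. Statistical theory of equations of state and phase transitions II. Phys. Rev., 1952.
\bibitem{LSS19} J. Liu, A. Sinclair, P. Srivastava. Fisher zeros and correlation decay in the Ising model. J. Math. Phys., 2019.
\bibitem{MOS04} E. Mossel, R. O'Donnell, R. Servedio. Learning functions of $k$ relevant variables. JCSS, 2004.
\bibitem{PR20} H. Peters, G. Regts. Lee--Yang zeros for bounded degree graphs. J. London Math. Soc., 2020.
\bibitem{RW99} D. Randall, D. Wilson. Sampling spin configurations of an Ising system. SODA 1999.
\bibitem{SST14} A. Sinclair, P. Srivastava, M. Thurley. Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs. J. Stat. Phys., 2014.
\bibitem{Sly10} A. Sly. Computational transition at the uniqueness threshold. FOCS 2010.
\bibitem{SS14} A. Sly, N. Sun. Counting in two-spin models on $d$-regular graphs. Ann. Probab., 2014.
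\bibitem{Wei06} D. Weitz. Counting independent sets up to the tree threshold. STOC 2006.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}
\begin{proof}[Proof of Lem.~\ref{lem:examples}]
Let $Z(h)=\sum_xe^{H(x)}$, viewed as a function of complex fields. For $\|w\|_\infty\le1/2$, the value $P(w)$ is a non-zero multiple of $Z(h+\theta)$, where $\theta_i=\frac12\log(1+w_i)$ and $|\theta_i|\le|w_i|$. The Lee--Yang theorem states that the partition function of a ferromagnet is non-zero if all fields have positive real part, or if all have negative real part. This proves the first case.

For the second case we use Weitz's recursion \cite{Wei06}. Let $\eta=\sqrt\kappa/2$, so that $\rho=\eta\kappa/2$. Call a vertex $i$ of an induced subgraph \emph{light} if the sum of $\tanh|J_{ij}|$ over its neighbors in that subgraph is at most $1-\kappa$. Let $Z_i^\pm$ be the part of $Z$ with $x_i=\pm1$. We prove the following by induction on the number of vertices, for every induced subgraph and all fields with $|\im h_j|\le\rho$:
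\begin{itemize}
\item $Z\ne0$;
\item if $i$ is light, then $Z_i^\pm\ne0$ and $Z_i^+/Z_i^-=e^{2y}$ for some $y$ with $|\im y|\le\eta$.
\end{itemize}
For the empty graph, $Z=1$. Otherwise fix a vertex $i$ with neighbors $j_1,\dots,j_p$, and put $J_l=J_{ij_l}$. Each $j_l$ is light once $i$ is deleted. Let $Z_l$ be the partition function obtained by deleting $i$ and adding to the field at $j_s$ the amount $J_s$ for $s\le l$, and $-J_s$ for $s>l$. By induction all $Z_l$ are non-zero, and $Z_i^+/Z_i^-=e^{2h_i}\prod_lZ_l/Z_{l-1}$.

The systems defining $Z_l$ and $Z_{l-1}$ differ only in the amount added at $j_l$. Applying the induction hypothesis to the system in which nothing is added at $j_l$ gives
$$\frac{Z_l}{Z_{l-1}}=e^{2f_l(y_l)},\qquad f_l(y)=\frac12\log\frac{\cosh(y+J_l)}{\cosh(y-J_l)},\qquad|\im y_l|\le\eta .$$
The function $f_l$ is analytic on the strip $|\im y|\le\eta$ and real on the real axis. On this strip,
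$$|f_l'(y)|=\frac{|\sinh2J_l|}{|\cosh2y+\cosh2J_l|}\le\frac{\tanh|J_l|}{\cos2\eta}\le\frac{\tanh|J_l|}{1-\kappa/2}.$$
Hence $y=h_i+\sum_lf_l(y_l)$ satisfies
$$|\im y|\le\rho+\frac{\eta}{1-\kappa/2}\sum_l\tanh|J_l| .$$
If $i$ is light, this is at most $\rho+\eta(1-\kappa/2)=\eta$. In every case $\sum_l\tanh|J_l|\le2-\kappa$, so $|\im y|\le\rho+2\eta<\pi/2$. Therefore $Z=Z_i^-(1+e^{2y})\ne0$.
\end{proof}

\end{document}
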